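# Exact Topology Reconstruction of Radial Dynamical Systems with Arbitrarily Many Hidden Nodes

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study how to recover the tree that connects bi-directionally coupled linear systems when only some nodes carry meters, and the meters add unknown filtering and noise. Existing guarantees for such trees require all nodes to be observed, or the hidden and corrupted nodes to be several hops apart. We introduce a phase test on the cross-spectra of five signals at one frequency. For every tree, every set of at least five meters and almost all dynamics, the test recovers the branching structure among the meters, apart from one local configuration. In particular, a tree with at least five leaves and no node of degree two is recovered exactly from corrupted measurements at its leaves alone. We prove that, with data at one frequency, neither the number five nor the exception can be removed. The reconstruction guarantees apply to the swing dynamics of a distribution grid.

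## I. INTRODUCTION

In electrical, thermal and many other physical networks, neighboring agents influence each other in both directions. The interconnection pattern often has to be inferred from ambient fluctuations, recorded by imperfect instruments at a fraction of the nodes. This article treats that problem when the pattern is a tree.

Talukdar, Deka, Materassi and Salapaka [1] showed that the tree can be recovered by pruning the kin graph given by Wiener filtering [2]. They assume that all nodes are measured without error, that the tree contains a path of length four, and that the dynamics are not pathological. For fully observed flow networks, the phase of the Wiener filter also handles loops [3].

Later work admits a few well separated defects. In [4], hidden nodes must be at least four hops from one another and three hops from every leaf, and relaxing these conditions is left for future work. The spacing is reduced to three hops in [5]. In [6], corrupted meters are allowed if they are at least three hops from one another and from the leaves. The approach of [7] covers other graphs, provided that the inverse spectrum has a unique sparse plus low rank decomposition.

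The contribution of this article is to remove the spacing and depth conditions. Hidden nodes may be adjacent to one another and to leaves, and their number is unknown. Theorem 5.2 recovers the branching structure for any set of at least five meters, all of which may be corrupted. It misses only the *floating* edges of Definition 2. Theorem 5.3 recovers the entire tree for a class of meter placements that ranges from leaves only to all nodes. With all nodes metered, it covers every tree on at least five nodes, including those without a path of length four. Theorems 7.1 and 7.2 show that four meters do not suffice and that floating edges are a real obstruction.

Classical latent tree methods [8], [9] use the fact that correlations across an edge have rank one, and [10] treats networks whose edges have a single direction. With feedback on every edge the rank is two, and no $2\times2$ minor of the spectrum vanishes identically. We use instead an invariant of five signals, a Hermitian relative of Kelley's pentad in factor analysis [11], [12]. The idea of testing phases is taken from [3].

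Our motivating application is the distribution grid, where meters are usually located at the end users. Reconstruction from end users is known for static power flow models when injection samples or statistics are supplied along with voltages [13]. Here no information on injections is used.

Sections II and III set up the graph notions and the model. Section IV analyzes the phase test, and Section V gives the reconstruction algorithms. Section VI treats the swing equations, Section VII contains examples and impossibility results, and Section VIII concludes.

## II. PRELIMINARIES

Let $\mathcal T$ be a tree with node set $V$, and let $O\subseteq V$ be the set of *metered* nodes. The other nodes are *hidden*. We write $[p,q]$ for the path between $p$ and $q$, and $\mathcal T[X]$ for the smallest subtree containing $X\subseteq V$. Deleting an edge leaves its two *sides*, and deleting a node leaves its *branches*. We use the Helly property: pairwise intersecting subtrees of a tree have a common node.

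*Definition 1 (Split):* The sides of an edge partition $X\subseteq V$. If both parts have at least two elements, the partition is the *split* of $X$ *induced* by the edge.

*Definition 2 (Tight and Floating Edges):* An edge is *$X$-tight* if it induces a split of $X$ and both its ends are in $X$. It is *$X$-floating* if, in addition, both ends have degree two in $\mathcal T[X]$ and neither end lies on another $X$-tight edge.

A tight edge is the only edge that induces its split. There are no $X$-floating edges if $X$ consists of leaves, or if $X=V$ and $|V|\ge5$.

*Definition 3 (Meter Tree):* Attach to each $k\in O$ a new leaf labelled $k$, take the smallest subtree containing the new leaves, and suppress all nodes of degree two. The result is the *meter tree* $\mathcal S$.

The internal edges of $\mathcal S$ correspond to the splits of $O$ induced by edges of $\mathcal T$. By Buneman's theorem these splits determine $\mathcal S$, which can be built from them in polynomial time [14, Ch. 3]. The representation of a noisy measurement by an added leaf also appears in [15].

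*Definition 4 (Frame and Hub):* A *frame* $(I,k,J)$ consists of five distinct nodes, grouped as $I=(i_1,i_2)$, $k$ and $J=(j_1,j_2)$. A *hub* is a node or an edge. It *screens* $p$ from $q\neq p$ if it lies on $[p,q]$ or contains $p$ or $q$. It screens a frame if it screens every two nodes from different groups.

*Definition 5 (Cut):* Let $|Q|=5$. A pair $W\subset Q$ is a *cut* of $Q$ if some edge induces the split $W\mid Q\setminus W$. The cut is *tight* if that edge is $Q$-tight. In that case the end $a\notin W$ of the edge is the *anchor*, and $W^\dagger:=Q\setminus(W\cup\{a\})$.

The edge of a tight cut $W$ screens every two nodes of $Q$ other than the two in $W^\dagger$. Two sides of edges are nested, are disjoint, or cover $V$. Hence distinct cuts of $Q$ are disjoint, and there are at most two.

## III. PARTIALLY METERED LINEAR DYNAMIC GRAPHS

As in [1], a bi-directed linear dynamic graph (LDG) on $\mathcal T$ is a well-posed system
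$$x_v=e_v+\sum_{u\text{ adjacent to }v}\mathcal H_{vu}(z)x_u,\qquad v\in V,$$
with nonzero transfer functions and mutually uncorrelated wide sense stationary inputs of positive spectral density. The meter at $k\in O$ reports $y_k=L_k(z)x_k+n_k$. The filters $L_k$ are unknown, and the noises $n_k$ are uncorrelated with each other and with the inputs.

Fix a frequency $\omega$ at which no $\mathcal H_{vu}$ or $L_k$ vanishes. Let $A=\mathbb I-\mathbb H(e^{\iota\omega})$, where $\mathbb H=(\mathcal H_{vu})$, and let $D=\operatorname{diag}(d_v)$ be the input spectrum. The spectra of $x$ and $y$ at $\omega$ are
$$\Phi=GDG^*,\quad G:=A^{-1},\qquad Y=L\,\Phi_{O,O}L^*+N,\tag{1}$$
where $L$ and $N\succeq0$ are diagonal. The random delays and packet drops considered in [6] also lead to (1). A meter is *clean* if $N_k=0$. Our only datum is $Y$, and we are not told which meters are clean.

*Definition 6 (Parameters):* Let $\Theta$ be the set of pairs $(A,D)$ with $D$ real diagonal and $A$ complex and invertible, such that $A_{uv}=0$ for distinct nonadjacent $u,v$. A pair is *admissible* if all $d_v>0$ and $A_{uv}\ne0$ for all adjacent $u,v$.

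The diagonal of $A$ is left free for convenience. Multiplying row $v$ by $\lambda\ne0$ and $d_v$ by $|\lambda|^2$ does not change $\Phi$.

The functions on $\Theta$ considered below are rational in its real coordinates. We write $f\not\equiv0$ if $f$ is not the zero function. This can be checked at any point of $\Theta$, admissible or not. It is preserved by products, and it implies that the zero set of $f$ has measure zero.

## IV. A PHASE TEST ON FIVE SIGNALS

*Definition 7 (Pentad and Residual):* For a frame in $O$, let
$$\pi(I,k,J):=\operatorname{Im}\big[\det Y_{Ik,Jk}\ \overline{\det Y_{I,J}}\big],\qquad \rho(I,k,J):=Y_{kk}-Y_{k,J}Y_{I,J}^{-1}Y_{I,k}.$$
Here $Y_{Ik,Jk}$ has rows $i_1,i_2,k$ and columns $j_1,j_2,k$. The residual $\rho$ is defined when $Y_{I,J}$ is invertible, and then $\pi=|\det Y_{I,J}|^2\operatorname{Im}\rho$.

With $J=I$, the formula for $\rho$ would give the error spectrum of the Wiener filter estimating $y_k$ from $y_I$, which is always real. Here $y_J$ acts as an instrument, and we test whether $\rho$ is still real.

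Since $Y_{kk}$ is real, it drops out of $\pi$. Thus $\pi=\pi_\Phi\prod_q|L_q|^2$, where $q$ runs over the frame and $\pi_\Phi$ is the same expression in $\Phi$. Reordering $I$ or $J$ preserves $\pi$, and exchanging them changes its sign.

*Definition 8 (Generic Parameters):* Consider the functions $\det A_{V\setminus v,V\setminus v}$, $\det\Phi_{I,J}$ and $\pi_\Phi(I,k,J)$, over all nodes and frames. An admissible pair is *generic* if each of these functions that is $\not\equiv0$ is nonzero at it.

Almost every admissible pair is generic. By row scaling, the same holds among pairs in which $A$ has unit diagonal. Genericity puts no condition on $L$ or $N$.

We first show that every hub gives a rank two decomposition. For an edge, this is an algebraic form of the separation property in [1].

*Lemma 4.1:* Fix admissible parameters and a hub. If the hub is a node $v$, assume that $A_{V\setminus v,V\setminus v}$ is invertible. Then $\Phi=R+\Delta$ with $R,\Delta$ Hermitian, $\operatorname{rank}R\le2$, and:

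1. $\Delta_{pq}=0$ whenever the hub screens $p$ from $q$.
2. $\Delta_{kk}=0$ if $k$ belongs to the hub, and $\Delta_{kk}>0$ otherwise.
3. For a node, all $2\times2$ principal minors of $R$ are nonpositive. For an edge, $R\succeq0$.

*Proof:* Regard $\Phi$ as the covariance of $x=Ge$, where $e$ has covariance $D$. For a node $v$ put $U=V\setminus v$. The equations indexed by $U$ give $x=\mathbf u x_v+\xi$, where
$$\mathbf u_v=1,\quad \mathbf u_U=-A_{U,U}^{-1}A_{U,v},\qquad \xi_v=0,\quad \xi_U=A_{U,U}^{-1}e_U.$$
Let $\Delta$ be the covariance of $\xi$. Since $A_{U,U}$ is block diagonal over the branches at $v$, items 1 and 2 hold. Expanding the covariance of $x-\mathbf ux_v$ gives
$$R=\mathbf u\mathbf w^*+\mathbf w\mathbf u^*,\qquad \mathbf w=\Phi_{V,v}-\tfrac12\Phi_{vv}\mathbf u.$$
The principal minor of $R$ on $p,q$ is $-|\mathbf u_p\mathbf w_q-\mathbf u_q\mathbf w_p|^2$.

For an edge with set of ends $Z$, put $U=V\setminus Z$ and $R=\Phi_{V,Z}\Phi_{Z,Z}^{-1}\Phi_{Z,V}$. Then $\Delta$ vanishes in the rows and columns of $Z$, and $\Delta_{U,U}=(K_{U,U})^{-1}\succ0$, where $K=\Phi^{-1}=A^*D^{-1}A$. Nodes of $U$ on opposite sides of the edge are at least three hops apart, so their entry in $K$ is zero. Hence $K_{U,U}$ and its inverse are block diagonal over the two sides. ∎

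*Corollary 4.1:* If a hub screens $(I,k,J)$, then $\pi(I,k,J)=0$ for all admissible parameters. If Lemma 4.1 applies and $Y_{I,J}$ is invertible, then
$$\rho(I,k,J)=Y_{kk}-|L_k|^2R_{kk}=|L_k|^2\Delta_{kk}+N_k.\tag{2}$$
This is zero exactly when $k$ belongs to the hub and its meter is clean.

*Proof:* The matrix $Y_{Ik,Jk}$ agrees with the singular matrix $(LR_{O,O}L^*)_{Ik,Jk}$ except at the entry $(k,k)$. So $\det Y_{Ik,Jk}=(Y_{kk}-|L_k|^2R_{kk})\det Y_{I,J}$. The identity $\pi=0$ extends by continuity to singular $A_{V\setminus v,V\setminus v}$. ∎

The converse requires points of $\Theta$ where $\pi_\Phi\ne0$. Take an edge $v-u$ with sides $V_1\ni v$ and $V_2\ni u$. Choose parameters on each side independently, giving matrices $G^1,\Phi^1$ and $G^2,\Phi^2$. Join them by setting $A_{uv}=-1$ and $A_{vu}=0$, and subtract $\Phi^1_{vv}$ from $d_u$. Block inversion shows that $\Phi$ restricts to $\Phi^1$ and $\Phi^2$ on the two sides, and that
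$$\Phi_{pq}=G^2_{pu}\Phi^1_{vq},\qquad p\in V_2,\ q\in V_1.\tag{3}$$
We call this *driving the edge from $v$ to $u$*.

*Lemma 4.2:* On any tree, all entries of $G$ and $\Phi$ are $\not\equiv0$. So are the following functions, in which nodes may coincide unless stated otherwise:

(a) $\det\Phi_{(p,q),(r,s)}$, for $p\ne q$ and $r\ne s$;

(b) $\overline{G_{rv}}\,\Phi_{ps}-\overline{G_{sv}}\,\Phi_{pr}$, for $r\ne s$;

(c) $\operatorname{Im}(\overline{G_{pu}}\,\Phi_{pq}\,G_{qu})$, for $p\ne q$;

(d) $\operatorname{Im}(\Phi_{pq}\Phi_{qr}\Phi_{rp})$, for distinct $p,q,r$.

*Proof:* Take $A=\mathbb I-H$, where $H$ has unit gains along the directed path from $t$ to $p$ and is zero elsewhere. Then $G_{pt}=1$. Hence $G_{pt}\not\equiv0$, and $\Phi_{pq}=\sum_td_tG_{pt}\overline{G_{qt}}\not\equiv0$. Using two disjoint directed paths in the same way gives the following fact.

$(*)$ If one edge lies on both $[p,q]$ and $[t,t']$, then $\det G_{(p,q),(t,t')}\not\equiv0$.

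(a) We use the Cauchy–Binet expansion, as in [16]. Any two edges of a tree lie on a common path, so some path $[t,t']$ contains an edge of $[p,q]$ and an edge of $[r,s]$. The coefficient of $d_td_{t'}$ is $\det G_{(p,q),(t,t')}\,\overline{\det G_{(r,s),(t,t')}}$, and $(*)$ applies.

(b) Choose $t\in\{r,s\}$ such that $[v,t]$ shares an edge with $[r,s]$. The coefficient of $d_t$ is $G_{pt}\,\overline{\det G_{(r,s),(v,t)}}$, and $(*)$ applies.

(c) Exchanging $p$ and $q$ only changes the sign, so assume $q\notin[u,p]$. The coefficient of $d_q$ is
$$|G_{pu}G_{qq}|^2\operatorname{Im}F,\qquad F=\frac{G_{pq}G_{qu}}{G_{pu}G_{qq}}\not\equiv0.$$
At the matrix $A$ of the directed path from $u$ to $p$, the denominator is one and the numerator is zero. So $F$ is a nonconstant holomorphic function of $A$ near that point. By the open mapping theorem it takes nonreal values.

(d) By cyclic symmetry, assume that $r$ is a leaf of $\mathcal T[\{p,q,r\}]$. Let $r-u$ be its edge in that subtree, and drive it from $r$ to $u$. By (3) the function becomes $|\Phi^1_{rr}|^2\operatorname{Im}(\overline{G^2_{pu}}\,\Phi^2_{pq}\,G^2_{qu})$, and (c) applies. ∎

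By (a), all residuals are defined at generic parameters.

*Theorem 4.1:* Let the parameters be generic, and let $(I,k,J)$ be a frame with node set $Q\subseteq O$. Then $\pi(I,k,J)=0$ if and only if every cut $W$ of $Q$ satisfies
$$W\in\{I,J\},\qquad\text{or}\qquad W\text{ is tight and }W^\dagger\in\{I,J\}.\tag{4}$$
The "if" part holds for all admissible parameters.

*Proof:* ($\Leftarrow$) If some tight cut has $W^\dagger\in\{I,J\}$, its edge screens the frame. Otherwise every cut is $I$ or $J$. Consider the paths joining nodes of different groups. If two were disjoint, an edge would separate them, and the ends of one path would form a cut other than $I$ and $J$. So by the Helly property these paths have a common node, which screens the frame. In both cases Corollary 4.1 applies.

($\Rightarrow$) Suppose that a cut $W$ violates (4). By genericity it suffices to show $\pi_\Phi\not\equiv0$. Let the edge $u-v$ induce the cut, with $u$ on the side of $W$. By the symmetries of $\pi$ there are two cases.

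*Case 1: $W=\{i_1,j_1\}$.* Set $A_{uv}=A_{vu}=0$. Then $\Phi$ is block diagonal, and
$$\pi_\Phi=-|\Phi_{i_1j_1}|^2\operatorname{Im}(\Phi_{i_2k}\Phi_{kj_2}\Phi_{j_2i_2}).$$
This is $\not\equiv0$ by Lemma 4.2 applied to the two sides.

*Case 2: $W=\{i_1,k\}$.* Drive the edge in either direction. By (3), we can write $\Phi_{pq}=f_pg_q$ for $p\in W$ and $q\in Q\setminus W$. Put $\delta=g_{j_1}\Phi_{i_2j_2}-g_{j_2}\Phi_{i_2j_1}$. Then $\det\Phi_{I,J}=f_{i_1}\delta$. Expansion along the last column gives $\det\Phi_{Ik,Jk}=(f_{i_1}\Phi_{kk}-f_k\Phi_{i_1k})\delta$. Hence
$$\pi_\Phi=-|\delta|^2\operatorname{Im}(\overline{f_{i_1}}\,\Phi_{i_1k}\,f_k).\tag{5}$$

If $v\ne i_2$, drive from $v$ to $u$. Then $f_p=G^2_{pu}$ and $g_q=\Phi^1_{vq}$. The two factors in (5) are $\not\equiv0$ by Lemma 4.2(a) and (c).

If $u\notin W$, drive from $u$ to $v$, so that the superscript $1$ now refers to the side of $u$. Then $f_p=\Phi^1_{pu}$ and $g_q=\overline{G^2_{qv}}$. The two factors are $\not\equiv0$ by Lemma 4.2(b) and (d).

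The remaining possibility is $v=i_2$ and $u\in W$. Then $W$ is tight with $W^\dagger=J$, contrary to the choice of $W$. ∎

## V. NETWORK RECONSTRUCTION WITH HIDDEN NODES

In this section the parameters are generic and $|O|\ge5$. We begin with a set $Q$ of five meters. There are 15 unordered choices $\{I,J\}$ of two disjoint pairs in $Q$. Let $\mathcal Z(Q)$ consist of those whose pentad vanishes, and let $\mathcal C(W)$ consist of the three that contain the pair $W$. We *declare* pairs by the following rule.

- If $|\mathcal Z(Q)|=15$, declare no pair.
- If $|\mathcal Z(Q)|=1$, declare both pairs of its only member.
- If $|\mathcal Z(Q)|=3$, declare the pair common to its members.
- If $|\mathcal Z(Q)|=5$, let $X,X'$ be the pairs that occur three times, and let $a$ be the fifth meter. Declare $X=\{p,q\}$ if
$$\big(Y_{aa}-\rho(X',a,X)\big)\big(Y_{pp}-\rho(X',p,(a,q))\big)-|Y_{ap}|^2>0.\tag{6}$$
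Test $X'$ in the same way, with the roles exchanged.

The diagonal of $Y$ cancels in (6), so the rule uses only cross-spectra.

*Theorem 5.1:* The rule is well defined. It declares exactly the cuts of $Q$ that are induced by an edge that is not $Q$-floating.

*Proof:* Suppose that there are two cuts $W,W'$ and that $W'$ is tight. Its anchor is not in $W$. Otherwise an edge inducing $W$ would separate the two ends of the tight edge, and so would equal it. Hence $W'^\dagger=W$. Theorem 4.1 now gives the complete list of cases.

| Case | Cuts of $Q$ | $\mathcal Z(Q)$ | Size |
|---|---|---|---|
| 1 | none | all choices | 15 |
| 2 | $W$, not tight | $\mathcal C(W)$ | 3 |
| 3 | $W$, tight | $\mathcal C(W)\cup\mathcal C(W^\dagger)$ | 5 |
| 4 | $W,W'$, neither tight | $\{\{W,W'\}\}$ | 1 |
| 5 | $W,W'$, only $W'$ tight | $\mathcal C(W)$ | 3 |
| 6 | $W,W'$, both tight | $\mathcal C(W)\cup\mathcal C(W')$ | 5 |

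For a tight cut $W$, the end of its edge inside $W$ has degree two in $\mathcal T[Q]$. The anchor has degree two if $W^\dagger$ is a cut, and degree three otherwise. In case 6 the two tight edges share their anchor. So a $Q$-floating edge occurs only in case 5, where it is the edge of $W'$. This settles cases 1, 2, 4 and 5.

In cases 3 and 6 we must show that (6) holds exactly when $X$ is a cut. If $X$ is a cut, it is tight with $X^\dagger=X'$, and we take its edge as the hub. If $X$ is not a cut, we are in case 3 with $X=W^\dagger$. Then $p$, $q$ and $X'$ lie in three different branches at $a$, and we take the node $a$ as the hub.

Either hub screens every two nodes of $Q$ other than the two in $X'$. By (2), the left side of (6) equals
$$|L_aL_p|^2\det R_{(a,p),(a,p)}.$$
For the node this is nonpositive by Lemma 4.1. For the edge, $R_{X',(a,p)}=\Phi_{X',(a,p)}$ is invertible, so columns $a$ and $p$ of $R$ are independent. Since $R\succeq0$, the minor is positive. ∎

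The next lemma passes from five meters to all of them.

*Lemma 5.1:* Let $p,q,r,s\in O$ be distinct. For a set $X$ containing them, let $P(X)$ be the statement that some edge that is not $X$-floating has $p,q$ on one side and $r,s$ on the other. Then $P(O)$ holds if and only if $P(Q)$ holds for some five-element set $Q\subseteq O$ containing $p,q,r,s$.

*Proof:* The edges separating $\{p,q\}$ from $\{r,s\}$ form a path. If there are none, $P(X)$ always fails. If there are at least two, $P(X)$ always holds, because floating edges never share a node.

Suppose that there is exactly one such edge. One end lies on $[p,q]$ and the other on $[r,s]$. An end outside $\{p,q,r,s\}$ has degree at least three in every $\mathcal T[X]$, and again $P(X)$ always holds. So assume that the edge is $q-r$. It is then $X$-tight for every $X$.

Enlarging $X$ can only increase degrees and add tight edges, so $P(Q)$ implies $P(O)$. Conversely, suppose that $q-r$ is not $O$-floating. By symmetry one of the following holds.

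- The node $q$ has degree at least three in $\mathcal T[O]$. Take the fifth meter from a branch at $q$ containing neither $p$ nor $r$.
- The node $q$ has degree two in $\mathcal T[O]$ and lies on another $O$-tight edge $q-c$. Then $c\in[q,p]$. Take $c$ as the fifth meter if $c\ne p$, and otherwise take another meter on the side of $c$.

In both cases $q-r$ is not $Q$-floating. ∎

---

**Algorithm 1** Learning splits from cross-spectra

**Input:** The off-diagonal entries of $Y$
**Output:** A set of splits of $O$

1. Fix $r\in O$. Find the declared pairs of every five-element set $Q\subseteq O$ containing $r$.
2. Write $pq|rs$ if $\{p,q\}$ or $\{r,s\}$ is declared for some $Q$ containing these four distinct meters.
3. For distinct $p,q\in O\setminus\{r\}$, set $C(p,q)\leftarrow O\setminus(\{r\}\cup\{s:pq|rs\})$.
4. Return the partitions $C(p,q)\mid O\setminus C(p,q)$ for which $C(p,q)\ne O\setminus\{r\}$.

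---

*Theorem 5.2 (Main Theorem):* Consider a bi-directed LDG with generic parameters on any tree $\mathcal T$. Let $O$ be any set of at least five nodes, with arbitrary meter filters and noise as in (1).

1. Algorithm 1 uses $O(|O|^4)$ tests and returns exactly the splits induced by edges that are not $O$-floating. It therefore recovers $\mathcal S$ with the floating edges contracted, and $\mathcal S$ itself if there are none.
2. Suppose that another tree $\mathcal T'$, with any admissible parameters, produces the same cross-spectra on $O$. Then every split induced in $\mathcal T$ by an edge that is not $O$-tight is also induced in $\mathcal T'$.

*Proof:* 1) By Theorem 5.1 and Lemma 5.1, $pq|rs$ holds exactly when some edge that is not $O$-floating separates $\{p,q\}$ from $\{r,s\}$. Let $\mathcal F$ consist of $O\setminus\{r\}$ and, for each split induced by such an edge, the part not containing $r$. Any two members of $\mathcal F$ are nested or disjoint, and $C(p,q)$ is the smallest member containing $p$ and $q$. Every $C\in\mathcal F$ arises in this way: choose $p,q\in C$ that do not lie in the same maximal member properly contained in $C$.

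2) Let $X\mid X'$ be such a split. Take distinct $p,q\in X$, distinct $r,s\in X'$ and a fifth meter, forming $Q$. The edge induces a cut $W$ of $Q$, equal to $\{p,q\}$ or $\{r,s\}$, and this cut is not tight. By Theorem 4.1 every member of $\mathcal Z(Q)$ contains $W$.

If $W$ were not a cut in $\mathcal T'$, we could choose disjoint pairs $I,J\ne W$ that include all cuts of $Q$ in $\mathcal T'$. The "if" part of Theorem 4.1, applied to $\mathcal T'$, would give $\{I,J\}\in\mathcal Z(Q)$, a contradiction. So $[p,q]$ and $[r,s]$ are disjoint in $\mathcal T'$ for all such choices. Thus $\mathcal T'[X]$ and $\mathcal T'[X']$ are disjoint, and an edge separates them. ∎

To obtain $\mathcal T$ from $\mathcal S$, we must decide which meters sit at non-leaf nodes and restore the hidden nodes of degree two. We do so under the following conditions.

- **A1.** Every leaf is metered, and no edge is $O$-floating.
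- **A2.** Both neighbors of a hidden node of degree two are metered non-leaf nodes.
- **A3.** Every metered non-leaf node has a clean meter or lies on an $O$-tight edge. If it has degree two and is adjacent to a leaf, both hold.

Call a node of $\mathcal S$ a *fork* if it has degree three and is adjacent to two leaves.

---

**Algorithm 2** Recovering $\mathcal T$ from the meter tree

**Input:** $\mathcal S$ and $Y$
**Output:** $\mathcal T^*$

1. For each meter $k$ whose neighbor $v$ in $\mathcal S$ is not a fork, choose a frame $(I,k,J)$ such that no branch of $\mathcal S$ at $v$ meets both $I$ and $J$. *Mark* $k$ if $\rho(I,k,J)=0$.
2. Write each internal edge of $\mathcal S$ as $\alpha-\beta$, with at least three meters on the side of $\alpha$. For all meters $a$ adjacent to $\alpha$ and $b$ adjacent to $\beta$, choose a pair $I\not\ni a$ on the side of $\alpha$.
   - If the side of $\beta$ has only the meters $b,j$, *accept* $\{a,b\}$ when $\rho(I,b,(a,j))=0$.
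   - Otherwise choose distinct $j,j'\ne b$ on that side, and accept $\{a,b\}$ when $\pi(I,b,(a,j))=\pi(I,b,(a,j'))=0$.
3. Mark both members of every accepted pair. Contract the pendant edge of every marked meter.
4. Insert a hidden node in every edge that joins two marked meters and was not accepted.

---

The frame in step 1 exists. The branches at $v$ other than $k$ hold at least four meters. They can be divided into two groups with at least two meters each unless $v$ is a fork.

*Theorem 5.3:* Under the hypotheses of Theorem 5.2 and A1–A3, Algorithms 1 and 2 return $\mathcal T^*=\mathcal T$, up to the names of the hidden nodes.

*Proof:* By A1, Algorithm 1 gives $\mathcal S$. Its internal nodes are the metered non-leaf nodes of $\mathcal T$ and the hidden nodes of degree at least three. The neighbor in $\mathcal S$ of meter $k$ is the node $k$ itself if $k$ is not a leaf of $\mathcal T$. Otherwise, by A2, it is the neighbor of $k$ in $\mathcal T$. Also by A2, each internal edge of $\mathcal S$ is an edge of $\mathcal T$, or a path through one hidden node between metered non-leaf nodes. It therefore suffices to prove two claims.

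*The accepted pairs are the $O$-tight edges.* Every $O$-tight edge is examined in step 2. Let $\ell$ be an edge of $\mathcal T$ inducing the split of $\alpha-\beta$. It induces the cut $W=\{b,j\}$ of $I\cup\{a,b,j\}$.

If $a-b$ is an edge of $\mathcal T$, it equals $\ell$ and screens the frames tested, so their pentads vanish. If its side has only the meters $b,j$, then by A1 and A2 the node $b$ has degree two and is adjacent to the leaf $j$. By A3 its meter is clean, so $\rho=0$ by (2). Thus $\{a,b\}$ is accepted.

Conversely, if $\pi(I,b,(a,j))=0$, Theorem 4.1 shows that $W$ is tight with $W^\dagger=I$. So $\ell$ is $a-b$ or $a-j$. If the same holds for $j'$, then $\ell=a-b$. If instead $\rho(I,b,(a,j))=0$, then $\ell\ne a-j$, since that edge would screen the frame without containing $b$, and (2) would give $\rho>0$. In both cases $a-b$ is an $O$-tight edge.

*The marked meters are the metered non-leaf nodes.* In step 1 the node $v$ screens the frame. By (2), $k$ is marked there exactly when $k=v$ and its meter is clean. Together with the first claim, this shows that no leaf of $\mathcal T$ is marked, and that both ends of each $O$-tight edge are marked. Any other metered non-leaf node is clean by A3. It is not a fork, since it would then have degree two and be adjacent to a leaf, contrary to A3. So step 1 marks it. ∎

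*Corollary 5.1:* For generic parameters, $\mathcal T$ is recovered exactly in each of the following cases.

1. Only the leaves are metered, there are at least five of them, and no node has degree two. All meters may be corrupted.
2. All nodes are metered and $|V|\ge5$. All meters may be corrupted, except those at nodes of degree two adjacent to a leaf and, if $\mathcal T$ is a star, the one at its center.

*Proof:* In case 1, A1 holds and A2 and A3 are vacuous. In case 2, A1 and A2 hold, and every non-leaf node lies on a tight edge unless $\mathcal T$ is a star. ∎

*Remark 1:* Case 2 includes all trees treated in [1] and all placements of corrupted meters treated in [6]. The placements of [4] with at least five meters satisfy A1–A3 unless they contain a floating edge. There such edges are ordered by a phase rule that needs real couplings and undistorted meters. Our exceptional parameter set differs from those of these articles. In particular it contains the static models, for which $\Phi$ is real and every pentad vanishes.

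*Remark 2:* The algorithms evaluate finitely many functions that are smooth at $Y$. Suppose that an estimate from $M$ samples has error $o_P(\tau_M)$, where $\tau_M\to0$. Treat values of modulus below $\tau_M$ as zero, and require the real part in (6) to exceed $\tau_M$. The output is then correct with probability tending to one.

## VI. APPLICATIONS IN POWER SYSTEMS

Swing models form a set of measure zero in $\Theta$, so their genericity needs a separate argument. Consider
$$m_v\ddot\theta_v+\gamma_v\dot\theta_v+b_{v0}\theta_v+\sum_{u\text{ adjacent to }v}b_{uv}(\theta_v-\theta_u)=p_v,$$
with positive inertias $m_v$, dampings $\gamma_v$ and susceptances $b_{uv}=b_{vu}$. The fixed numbers $b_{v0}\ge0$, not all zero, describe the connection to the substation. The injections $p_v$ are uncorrelated, with spectrum $D$.

Discretize by the bilinear transform with step $\Delta t$, as in [3]. At $\omega\in(0,\pi)$, with $\Omega=(2/\Delta t)\tan(\omega/2)$, we obtain (1) with
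$$A_{uv}=-b_{uv},\qquad A_{vv}=b_{v0}+\sum_ub_{uv}-m_v\Omega^2+\iota\gamma_v\Omega.\tag{7}$$

*Theorem 6.1:* Fix $\omega\in(0,\pi)$. The swing model is generic for every $b$ and almost all $(m,\gamma,D)$. It is also generic for every $D\succ0$ and almost all $(m,\gamma,b)$.

*Proof:* For invertible diagonal $\Lambda,\Gamma$, the map $(A,D)\mapsto(\Lambda A\Gamma,\Lambda D\Lambda^*)$ replaces $\Phi$ by $\Gamma^{-1}\Phi\Gamma^{-*}$. It therefore preserves genericity.

Start from any generic pair, and move outward from a root. At a child $c$ of $p$, choose $\Lambda_c$ and $\Gamma_c$ so that the entries $(c,p)$ and $(p,c)$ both become $-b_{cp}$. Thus a generic pair with the prescribed off-diagonal entries exists. The nonzero functions in Definition 8 consequently remain nonzero as functions of $D$ and the diagonal of $A$. By (7), $(m,\gamma,D)$ are affine coordinates on an open set of those variables. This proves the first claim.

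For the second, apply a further scaling with $\Lambda=\Gamma$ positive, chosen to give the prescribed $D$. The off-diagonal entries stay real and symmetric, and the same argument applies to $(m,\gamma,b)$. ∎

Thus, for any injection spectra, almost every feeder with at least five terminal buses and no bus of degree two is determined by noisy angle measurements at its terminals.

## VII. EXAMPLES AND LIMITS

Consider a hidden path $a-v-b$, with metered leaves $1,2$ at $a$, leaf $3$ at $v$, and leaves $4,5$ at $b$. Generically the only vanishing pentad is $\pi((1,2),3,(4,5))$, which identifies the tree.

For the fully metered chain $1-2-3-4-5$ of [1], five pentads vanish and (6) confirms both cuts. Algorithm 2 accepts $\{2,3\}$ and $\{3,4\}$ and returns the chain, even if meters $1$, $3$ and $5$ are noisy.

We now show that the restrictions in Theorem 5.2 are needed, even when $L=\mathbb I$ and $N=0$.

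*Definition 9 (Confusable Trees):* Two trees with the same meters are *confusable* if, after any sets of measure zero are removed from their admissible parameters, they still produce a common $Y$.

No procedure based on $Y$ can distinguish confusable trees for almost all parameters of both.

Both constructions start from a tree with a single hidden node $h$. As in Lemma 4.1, write $x_O=\mathbf ux_h+\xi$, where $\xi$ has covariance $\Delta$. Substituting into the equation of $h$ gives $x_h=\mathbf c^*\xi+\eta$. Here $\mathbf c$ is supported on the neighbors of $h$, and $\eta$ is uncorrelated with $\xi$ and has variance $\sigma>0$. Conversely, each such $(\mathbf c,\sigma)$ comes from the equation $(1+\mathbf c^*\mathbf u)x_h-\mathbf c^*x_O=\eta$. We have
$$Y=\Delta+\mathbf u\mathbf w^*+\mathbf w\mathbf u^*,\qquad\mathbf w=\Delta\mathbf c+\tfrac12(\mathbf c^*\Delta\mathbf c+\sigma)\mathbf u.\tag{8}$$

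*Theorem 7.1:* The four trees with four metered leaves, hidden internal nodes and no node of degree two are pairwise confusable.

*Proof:* For the star, $\Delta$ is an arbitrary positive diagonal matrix. A Hermitian $Z$ orthogonal to the range of the differential of $(\Delta,\mathbf u,\mathbf w)\mapsto Y$ has zero diagonal and satisfies $Z\mathbf u=Z\mathbf w=0$.

Let $P$ have rows $(1,0),(0,1),(1,1),(1,\iota)$, and let $\mathbf u,\mathbf w$ span $\ker P^*$. Then $Z=PMP^*$ with $M$ Hermitian, and the zero diagonal forces $M=0$. So this polynomial map is a submersion at one point, and hence on an open dense set. The map $(\Delta,\mathbf u,\mathbf c,\sigma)\mapsto(\Delta,\mathbf u,\mathbf w)$ is a submersion near $\mathbf c=0$. Therefore $(A,D)\mapsto Y$ is a submersion at some admissible point of the star. Call its value $Y_0$.

Given a split $W_1\mid W_2$, replace $h$ by $h_1,h_2$, and let the leaves in $W_m$ depend on $x_{h_m}$. Replace the equation of $h$ by
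$$\tfrac12A_{hh}x_{h_m}+\sum_{i\in W_m}A_{hi}x_i+(-1)^mf=e_{h_m}\quad(m=1,2),\qquad x_{h_2}-x_{h_1}=\epsilon f,$$
where each $e_{h_m}$ has variance $d_h/2$. At $\epsilon=0$ this system is nonsingular and reproduces the star. For small $\epsilon\ne0$, eliminating $f$ gives admissible parameters on the tree with that split. By the implicit function theorem, the other parameters can be adjusted so that $Y=Y_0$, with the differential still onto.

So each of the four trees attains $Y_0$ at a point of submersion. By Fubini's theorem, each still attains almost every matrix near $Y_0$ after a null set of parameters is removed. ∎

*Theorem 7.2:* For $n\ge5$, let $\mathcal T$ consist of a path $h-a-b-j$ and $n-3$ further leaves at $h$, with every node except $h$ metered. Then $\mathcal T$ is confusable with the tree $\mathcal T'$ obtained by exchanging the ends of its floating edge $a-b$.

*Proof:* By row scaling we may work with unit diagonals. Let $E_v$ denote the equation of node $v$. Set
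$$E'_b=E_a,\qquad E'_a=d_jE_b+\overline{A_{jb}}\,d_bE_j,\qquad E'_j=E_j-A_{jb}E_b.$$
These equations involve $(x_h,x_a,x_b)$, $(x_a,x_b,x_j)$ and $(x_a,x_j)$ respectively, as $\mathcal T'$ requires. Their inputs are uncorrelated. The row operations are invertible, so $\mathbf u$ and $\Delta$ are unchanged.

It remains to make the equation of $h$ depend on $x_b$ in place of $x_a$. For $v\in\{a,b,j\}$,
$$(\Delta^{-1}\mathbf u)_v=-(A_{O,O}^*D_{O,O}^{-1}A_{O,h})_v=-\overline{A_{av}}A_{ah}/d_a.$$
This is nonzero for $v=a,b$ and zero for $v=j$. Put $\mathbf c'=\mathbf c+t\Delta^{-1}\mathbf u$, with $t$ chosen so that $\mathbf c'_a=0$. Define $\sigma'$ by
$$\mathbf c'^*\Delta\mathbf c'+\sigma'=\mathbf c^*\Delta\mathbf c+\sigma-2\operatorname{Re}t.$$
In (8), $\mathbf w$ changes by $\iota(\operatorname{Im}t)\mathbf u$, so $Y$ is unchanged.

Suppose that $A_{O,O}$ is invertible, $A_{bj}A_{jb}\ne1$ and $\mathbf c$ is small. Then $\sigma'>0$, and the new equations can be rescaled to unit diagonal. We obtain a smooth map, preserving $Y$, from an open set of parameters of $\mathcal T$ to parameters of $\mathcal T'$.

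The same construction with $a$ and $b$ exchanged undoes this map. Indeed, up to scale, $E_j$ is the only combination of $E'_a,E'_j$ free of $x_a$, and $E_b$ is the only one whose input is uncorrelated with $e_j$. The shift by $-t$ restores $\mathbf c$ and $\sigma$. The two parameter spaces have the same dimension, so the map is a local diffeomorphism. Null sets therefore pull back to null sets, and the claim follows. ∎

## VIII. CONCLUSIONS

Pentads of the cross-spectra at one frequency determine the branching structure of a generic radial LDG, up to floating edges, with no limit on the number or spacing of hidden nodes and corrupted meters. Under A1–A3 the whole tree is recovered. The impossibility results concern general LDGs at a single frequency. We leave open whether causality across frequencies overcomes them, and how many samples the procedure needs.
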